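# A Short Proof of the Delay–Energy Guarantee for Online Peer Offloading in Small-Cell Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small-cell base stations (SBSs) with edge servers can reduce latency by passing work to one another, but each must respect its own long-term energy budget. Chen, Zhou and Xu proposed the online algorithm OPEN for this problem. Their main theorem places its delay strictly below that of a clairvoyant oracle plus $B/V$, where $V$ is a control parameter and $B$ a drift constant, and bounds its total energy deficit by $O(V)$. This paper gives a short, self-contained proof under the conditions on which the original argument relies: i.i.d. slot states, exact per-slot minimization, a stationary policy with energy surplus $\epsilon>0$, and a constant $B$ that bounds the quadratic drift term. The energy bound follows from workload conservation, with no queue analysis. The delay bound follows from a direct comparison with the oracle and one telescoping sum, with no optimal stationary policy. For $N$ SBSs the proof gives the smaller gap $(B-N\epsilon^2/2)/V$. The formula originally printed for $B$ is valid when every budget is at most half the per-slot energy cap. A two-SBS example shows that, without some restriction, the delay bound with that formula is false.

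## I. Introduction

Mobile edge computing places servers at small-cell base stations, close to the devices that generate tasks. Each SBS covers a small area, so one may be overloaded while its neighbors are idle. Peer offloading corrects this imbalance at the expense of the receiver's energy. Since energy is budgeted over the long run, each decision affects later ones, yet it must be made before later demand is known.

Chen, Zhou and Xu [1] address this problem with OPEN, which keeps a virtual deficit queue for each SBS and uses its length as the price of energy. Their main theorem [1, Theorem 2] bounds the long-term delay and the long-term energy deficit of OPEN.

Two parts of their proof carry most of its weight. First, the oracle is replaced by a nearly optimal stationary randomized policy, whose existence is imported from [2, Theorem 4.5]. Second, the energy bound is reached through another drift argument, which bounds the average queue length and needs a lower bound on the delay of OPEN. This paper shows that neither part is needed for the theorem. Throughout, states are i.i.d., the per-slot problem is solved exactly, and some stationary policy has a positive energy surplus at every SBS. The contributions are as follows.

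1) We prove both bounds of the theorem, for every constant $B$ that bounds the quadratic drift term, without quoting any result (Theorem 1). The energy bound is a consequence of one identity, because offloading moves energy consumption between SBSs without changing its total.

2) We obtain the strict delay inequality that [1] states, whereas the argument there gives only a non-strict one. The same identity supplies an explicit margin once the Lyapunov function is shifted by a constant.

3) We show that nothing is lost by the shorter route. The individual energy constraints and the $O(V)$ queue bound, which arise inside the original analysis, follow as a corollary (Corollary 1).

4) We show that the condition on $B$ cannot simply be omitted. There is an instance in which the formula for $B$ printed in [1] fails to bound the drift term, and the delay bound with that formula fails too (Proposition 2).

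Section II discusses earlier proofs, and Section III recalls the model. Section IV describes OPEN and proves its guarantee. Section V gives the example, and Section VI concludes.

## II. Related Work

OPEN is an instance of Neely's drift-plus-penalty method [2], and telescoping a squared queue length is the basic device of that method. The shortest general treatment we know is [3, Section II]. It forms the convex set of achievable expectation vectors, passes to its compact closure, and quotes from [2] that optimizing over this closure gives the value of the dynamic problem. Constraints are then handled through the growth of the queues.

The queues can also be read as Lagrange multipliers, a view developed by Huang and Neely [4], [5]. Our inequality (10) is the counterpart of [5, Corollary 1]. It is deduced there, for Markovian states, from a strong duality theorem whose proof uses convexification and Carathéodory's theorem. The idea that weak duality is enough to compare with a hindsight optimum belongs to the online allocation literature, and we follow Balseiro, Lu and Mirrokni [6, Proposition 1 and Theorem 1]. Their algorithm enforces hard budgets and has a void action, and its analysis uses a stopping time.

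**Table I. Comparison with existing proofs**

| Feature | [1] | [2], [3] | [5] | [6] | This paper |
|---|---|---|---|---|---|
| Link to the optimum | Stationary policy | Stationary policy | Strong duality | Weak duality | Weak duality |
| Needs a characterization of the optimum | Yes | Yes | Yes | No | No |
| Resource use handled by | Second drift argument | Queue growth | Second drift argument | Stopping time | Conservation identity |
| Scope | Peer offloading | General | General | General, hard budgets | Peer offloading |

We claim no novelty for weak duality or for quadratic drift. The conservation of total energy is also remarked in [1], after the theorem, but is not used in its proof. What this paper adds is to use conservation both to prove the energy bound and to make the delay bound strict. Shifted quadratic Lyapunov functions appear in perturbed max-weight scheduling [7], where the shift changes the algorithm. Here it enters only the analysis. The margin it produces reflects unused budget, which is analogous to the unused service in the drift bounds of Eryilmaz and Srikant [8].

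## III. System Model

### A. Network and workload model

We use the model of [1]. There are $N$ SBSs on a common local area network (LAN), and time is divided into slots $t=0,1,\dots$. SBS $i$ has service rate $\mu_i>0$ and long-term energy budget $\bar E_i\ge0$.

The *state* $s^t$ of slot $t$ collects the quantities that offloading does not affect. For each SBS $i$ these are the task arrival rate $\phi_i$, the uplink delay cost $D_i^u$ and the transmission energy $E_i^{\rm tx}$, all nonnegative.

### B. SBS peer offloading

A *profile* $\beta=(\beta_{ij})$ sends workload $\beta_{ij}\ge0$ from SBS $i$ to SBS $j$, subject to $\sum_j\beta_{ij}=\phi_i$. It produces loads $\omega_j=\sum_i\beta_{ij}$ and LAN traffic $\lambda=\sum_i(\phi_i-\beta_{ii})$. The delay cost and energy consumption of SBS $i$ are

$$
D_i=\sum_j\frac{\beta_{ij}}{\mu_j-\omega_j}+\frac{\tau(\phi_i-\beta_{ii})}{1-\tau\lambda}+D_i^u,
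\qquad
E_i=E_i^{\rm tx}+\kappa\omega_i. \tag{1}
$$

Here $\tau,\kappa>0$ are constants, and profiles must satisfy $\omega_j<\mu_j$ and $\tau\lambda<1$.

Let $\mathcal A(s)$ be the set of profiles in state $s$ that meet the per-slot caps $E_i\le E_{\max}$ and $D_i\le D_{\max}$ for all $i$. The delay caps keep the denominators in (1) away from zero, so $\mathcal A(s)$ is compact and the costs are continuous on it. Write

$$
D(\beta,s)=\sum_iD_i,\qquad y_i(\beta,s)=E_i-\bar E_i,\qquad y=(y_1,\dots,y_N).
$$

On $\mathcal A(s)$, the deficit vector $y$ is bounded and $0\le D\le D^{\max}_{\rm sys}:=ND_{\max}$.

### C. Problem formulation

A *policy* is any random sequence of profiles $b^t\in\mathcal A(s^t)$. It may depend on the entire future. The oracle's problem is

$$
\begin{aligned}
\textbf{P1}\qquad D^{\rm opt}_{\rm sys}=\inf\ &\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\{D(b^t,s^t)\}\\
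\text{s.t. }\ &\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\{y_i(b^t,s^t)\}\le0\quad\text{for all } i.
\end{aligned}\tag{2}
$$

A policy that meets these constraints is *feasible*. We make two assumptions.

* **(A1)** The states $s^0,s^1,\dots$ are i.i.d., and $\mathcal A(s)$ is nonempty in every state.
* **(A2)** For some $\epsilon>0$, a stationary and possibly randomized policy has $\mathbb E\{y_i\}\le-\epsilon$ for all $i$ in each slot.

Assumption (A2) is explicit in [1, Appendix B]. Assumption (A1) is implicit there, in the step that treats the costs of a stationary policy as independent of the current queues.

In [1], P1 is written for a finite horizon that is then sent to infinity. Under (A1), a finite-horizon solution can be repeated on consecutive blocks to give a feasible policy for (2) with the same average delay. Our benchmark is therefore at least as demanding.

## IV. Online SBS Peer Offloading

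### A. The online algorithm

Fix $V>0$ and let $q(0)=0\in\mathbb R^N$. In slot $t$, OPEN observes $s^t$ and chooses a minimizer $\beta^t$ of

$$
\textbf{P2}\qquad\min_{\beta\in\mathcal A(s^t)}\ VD(\beta,s^t)+q(t)\cdot y(\beta,s^t), \tag{3}
$$

with ties broken by a fixed measurable rule. This objective differs from that of [1] by a term independent of $\beta$. With $D(t)=D(\beta^t,s^t)$ and $y(t)=y(\beta^t,s^t)$, the queues are updated by

$$
q_i(t+1)=\max\{q_i(t)+y_i(t),\,0\}. \tag{4}
$$

### B. Centralized solution

The centralized version of OPEN computes $\beta^t$ by a threshold rule [1, Theorem 1], of a type that goes back to Tantawi and Towsley [9]. The performance analysis does not use this rule, and we include it only to make the description of the algorithm complete. As in [1], it is derived without the per-slot caps, so it solves P2 whenever its output respects them.

Drop the slot index and put

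$$
f_i(\omega)=\frac{V\omega}{\mu_i-\omega}+\kappa q_i\omega,\qquad
h(\lambda)=\frac{V\tau\lambda}{1-\tau\lambda}.
$$

Let $x_i(a)$ be the unique minimizer of $f_i(\omega)-a\omega$ on $[0,\mu_i)$. It is nondecreasing in $a$.

**Proposition 1.** *Without the caps, a profile minimizes the objective of P2 if and only if $\lambda=\sum_i[\phi_i-\omega_i]^+$ and, for some real $\alpha$,*

$$
\omega_i=\operatorname{median}\{x_i(\alpha),\ \phi_i,\ x_i(\alpha+h'(\lambda))\}\quad\text{for all } i. \tag{5}
$$

*Proof.* See Appendix A. ∎

The three entries in (5) are the loads of the sink, neutral and source SBSs of [1], respectively.

### C. Performance analysis of OPEN

Let $B$ be any constant that bounds the quadratic drift term:

$$
\tfrac12\,\mathbb E\{\|y(t)\|^2\}\le B\quad\text{for all } t. \tag{6}
$$

The choice $B=\frac12\sum_i\max\{\bar E_i,\,E_{\max}-\bar E_i\}^2$ always works. The drift calculation in [1] uses (6) with

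$$
B_0=\tfrac12\sum_i(E_{\max}-\bar E_i)^2 .
$$

We may take $B=B_0$ whenever that step is valid, for example when $\bar E_i\le E_{\max}/2$ for all $i$. Section V shows what can happen otherwise.

**Theorem 1.** *Assume (A1) and (A2), and let $B$ satisfy (6). For every $V>0$, the delay of OPEN satisfies*

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\{D(t)\}
\ \le\ D^{\rm opt}_{\rm sys}+\frac{B-N\epsilon^2/2}{V}
\ <\ D^{\rm opt}_{\rm sys}+\frac BV, \tag{7}
$$

*and for every $T\ge1$ its total energy deficit satisfies*

$$
\frac1T\sum_{t<T}\sum_i\mathbb E\{y_i(t)\}
\ \le\ -N\epsilon
\ <\ \frac{B+V(D^{\max}_{\rm sys}-D^{\rm opt}_{\rm sys})}{\epsilon}. \tag{8}
$$

The rightmost expressions are the bounds of [1, Theorem 2].

*Proof.* **Energy.** Since $\sum_i\omega_i=\sum_i\phi_i$, the total $\sum_iy_i(\beta,s)$ does not depend on $\beta$. It is therefore the same for OPEN as for the policy in (A2), and

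$$
\sum_i\mathbb E\{y_i(t)\}\le-N\epsilon\quad\text{for all } t. \tag{9}
$$

This proves (8), whose last expression is nonnegative.

**Delay.** For a fixed vector $q\ge0$, let

$$
G(q)=\mathbb E\Big\{\min_{\beta\in\mathcal A(s^0)}\big[VD(\beta,s^0)+q\cdot y(\beta,s^0)\big]\Big\}.
$$

Take any feasible policy. Whatever it knows about the future, its profile $b^t$ lies in $\mathcal A(s^t)$, and $s^t$ is distributed as $s^0$. Hence

$$
G(q)\le V\,\mathbb E\{D(b^t,s^t)\}+q\cdot\mathbb E\{y(b^t,s^t)\}.
$$

Average over $t<T$. By feasibility, the last term then has upper limit at most zero. Taking the lower limit in $T$ and the infimum over policies gives

$$
G(q)\le VD^{\rm opt}_{\rm sys}\quad\text{for all } q\ge0. \tag{10}
$$

OPEN attains the minimum in (3), and $q(t)$ depends only on earlier states, so it is independent of $s^t$. Thus

$$
\mathbb E\{VD(t)+q(t)\cdot y(t)\}=\mathbb E\{G(q(t))\}\le VD^{\rm opt}_{\rm sys}. \tag{11}
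$$

Now let $L(t)=\frac12\sum_i(q_i(t)+\epsilon)^2$. By (4), $q_i(t+1)+\epsilon$ equals either $q_i(t)+\epsilon+y_i(t)$ or $\epsilon$. Its square is at most the sum of their squares, so

$$
L(t+1)-L(t)\le q(t)\cdot y(t)+\epsilon\sum_iy_i(t)+\tfrac12\|y(t)\|^2+\tfrac12N\epsilon^2 .
$$

Add $VD(t)$ to both sides and take expectations. By (11), (9) and (6), the right side is at most $VD^{\rm opt}_{\rm sys}+B-N\epsilon^2/2$. Summing over $t<T$, with $L(0)=N\epsilon^2/2$, gives

$$
\mathbb E\{L(T)\}+V\sum_{t<T}\mathbb E\{D(t)\}\le T\,(VD^{\rm opt}_{\rm sys}+B)-\tfrac12(T-1)N\epsilon^2. \tag{12}
$$

Drop $\mathbb E\{L(T)\}\ge0$, divide by $VT$ and let $T\to\infty$ to obtain (7). ∎

The proof shows that the summed deficit in (8) is the same for every policy, so it does not grow with $V$. The cost of a large $V$ appears instead in the bounds for individual SBSs and for the queues. These come from the same calculation.

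**Corollary 1.** *Under the hypotheses of Theorem 1, for every SBS $i$ and every $T\ge1$,*

$$
\frac1T\sum_{t<T}\mathbb E\{y_i(t)\}\le\sqrt{\frac{2(VD^{\rm opt}_{\rm sys}+B)}{T}}. \tag{13}
$$

*In particular, OPEN is feasible for P1. Moreover,*

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mathbb E\{q_i(t)\}\le\frac{B+V(D^{\max}_{\rm sys}-D^{\rm opt}_{\rm sys})}{\epsilon}. \tag{14}
$$

*Proof.* See Appendix B. ∎

Together, (7) and (14) give the $[O(1/V),O(V)]$ tradeoff described in [1].

## V. Numerical Example

The constant $B_0$ accounts for consumption above the budget. An SBS that offloads all its work can fall below its budget by a much larger amount, and then (6) may fail for $B_0$. The following instance shows that this affects the statement as well as its proof.

**Proposition 2.** *There is an instance satisfying (A1) and (A2), and a value $V>0$, for which the long-term delay of OPEN exceeds $D^{\rm opt}_{\rm sys}+B_0/V$.*

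*Proof.* Take two SBSs in a constant state, with no transmission energy and

$$
\phi=(1,0),\quad\mu_1=\mu_2=3,\quad\tau=\tfrac12,\quad\kappa=E_{\max}=1,\quad\bar E=(\tfrac9{10},1),\quad V=\tfrac1{30}.
$$

Choose $D_{\max}$ large enough never to bind. The uplink delay adds the same constant to both sides of the comparison, so we omit it.

A profile is determined by $x=\beta_{12}\in[0,1]$. It has $E_1=1-x$, $E_2=x$ and

$$
D(x)=\frac{1-x}{2+x}+\frac{x}{3-x}+\frac{x}{2-x}.
$$

This function is convex, with $D(0)=\frac12$, $D(1)=\frac32$, $D'(0)=\frac1{12}$ and $D'(1)=\frac{29}{12}$. The choice $x=\frac12$ verifies (A2) with $\epsilon=\frac25$. The choice $x=\frac1{10}$ meets both budgets in every slot, so convexity gives $D^{\rm opt}_{\rm sys}\le\frac35$. Since $B_0=\frac1{200}$,

$$
D^{\rm opt}_{\rm sys}+B_0/V\le\tfrac35+\tfrac3{20}=\tfrac34 .
$$

Under OPEN the queue $q_2$ stays at zero, so each slot minimizes $D(x)/30+q_1(1-x)$. When $q_1=0$, this is strictly increasing, so $x=0$ and $q_1$ becomes $\frac1{10}$. When $q_1=\frac1{10}$, it is strictly decreasing because $D'<3$, so $x=1$ and $q_1$ returns to zero. The delay therefore alternates between $\frac12$ and $\frac32$, and its average is $1>\frac34$. ∎

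## VI. Conclusion

For i.i.d. states with a positive energy surplus and a valid drift constant, the guarantee of OPEN follows from workload conservation, weak duality and one telescoping sum. The argument needs no description of an optimal policy, and it yields the strict delay bound with an explicit margin. The conservation step relies on all SBSs having the same energy cost per task, as they do in [1]. Correlated states and the autonomous peer offloading game of [1] are not treated here.

## Appendix A. Proof of Proposition 1

Up to a constant, the objective is $\sum_if_i(\omega_i)+h(\lambda)$. Since $\beta_{ii}\le\min\{\phi_i,\omega_i\}$, every profile has

$$
\lambda\ge\Lambda(\omega):=\sum_i[\phi_i-\omega_i]^+ .
$$

Equality is attained by retaining $\min\{\phi_i,\omega_i\}$ at each SBS and sending the rest to the SBSs with $\omega_j>\phi_j$. As $h$ is strictly increasing, a profile is optimal exactly when $\lambda=\Lambda(\omega)$ and $\omega$ minimizes $\sum_if_i(\omega_i)+h(\Lambda(\omega))$ subject to $\sum_i\omega_i=\sum_i\phi_i$.

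Fix a candidate $\omega^*$, and put

$$
p=h'(\Lambda(\omega^*)),\qquad F_i(z)=f_i(z)+p[\phi_i-z]^+ .
$$

The reduced objective and $\sum_iF_i(\omega_i)$ are convex and have the same directional derivatives at $\omega^*$. Hence $\omega^*$ minimizes one if and only if it minimizes the other.

We claim that this happens exactly when, for some $\alpha$, each $\omega_i^*$ minimizes $F_i(z)-\alpha z$ on $[0,\mu_i)$. Sufficiency follows by summing over $i$. For necessity, let $\alpha$ be the smallest of the right derivatives $F_j'(\omega_j^*+)$. If some $\omega_i^*>0$ had left derivative above $\alpha$, moving a little work from $i$ to an SBS attaining $\alpha$ would lower the cost. So $\alpha$ is a subgradient of every $F_i$ at $\omega_i^*$, which proves the claim.

Finally, $F_i(z)-\alpha z$ has slope $f_i'(z)-\alpha-p$ to the left of $\phi_i$ and $f_i'(z)-\alpha$ to the right. Its unique minimizer is $x_i(\alpha)$ if $\phi_i<x_i(\alpha)$, is $x_i(\alpha+p)$ if $\phi_i>x_i(\alpha+p)$, and is $\phi_i$ otherwise. This is (5). ∎

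## Appendix B. Proof of Corollary 1

By (4), $\sum_{t<T}y_i(t)\le q_i(T)$. By (12) and $D(t)\ge0$,

$$
\big(\mathbb E\{q_i(T)\}\big)^2\le2\,\mathbb E\{L(T)\}\le2T(VD^{\rm opt}_{\rm sys}+B).
$$

This proves (13).

Comparing the minimum in $G$ with the policy in (A2) gives $G(q)\le VD^{\max}_{\rm sys}-\epsilon\sum_iq_i$ for $q\ge0$. With this bound in place of (10), the calculation leading to (12) yields

$$
\frac{\epsilon}{T}\sum_{t<T}\sum_i\mathbb E\{q_i(t)\}\le B+VD^{\max}_{\rm sys}-\frac VT\sum_{t<T}\mathbb E\{D(t)\}.
$$

OPEN is feasible by (13), so the lower limit of its average delay is at least $D^{\rm opt}_{\rm sys}$ by (2). This proves (14). ∎
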